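\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{graphicx}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{cleveref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Tolerant Quantum Junta Testing with an Arbitrary Gap:\\ A Subexponential Tester and a Threshold at Gap $1/k$}
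\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tolerant quantum junta tester decides whether a unitary $U$ is $\epsilon_1$-close to a unitary acting on $k$ qubits or $\epsilon_2$-far from all such unitaries. Chen, Li and Luo asked for a tester that allows $\epsilon_1$ and $\epsilon_2$ to be arbitrarily close, and for a lower bound. The best known tester of this kind makes $2^{\widetilde O(k)}$ queries at constant gap. Let $\gamma=\epsilon_2^2-\epsilon_1^2\ge 1/k$. We give a tester that makes $2^{\widetilde O(k^{1/3}\gamma^{-2/3})}$ queries to $U$ and $U^\dagger$. We also prove that $(2k\gamma)^{\Omega(1/\gamma)}$ queries are necessary for all sufficiently small $\gamma$, even with adaptive, inverse and controlled queries. The two exponents meet at $\gamma=1/k$. Hence, up to a polylogarithmic factor in the gap, the problem has subexponential query complexity exactly when the gap exceeds $1/k$. Boolean functions can be tested at gap $1/k$ with $2^{\widetilde O(k^{1/3})}$ classical queries, so unitaries are provably harder. The tester encodes the distances to the juntas on many different sets of qubits in one bounded holomorphic function, and learns that function from its boundary values.
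\end{abstract}

\section{Introduction}

A full description of an unknown $n$-qubit unitary costs exponentially many queries in $n$. Often one only wants to know how well the unitary is explained by an operation on a few qubits, and which qubits these are. Questions of this kind belong to property testing.

\paragraph{Property Testing} A standard tester separates the objects that have a property from the objects that are far from it. A physical operation touches every qubit at least slightly, so it is never exactly a junta, and a standard tester is free to reject it. The tolerant model of Parnas, Ron and Rubinfeld \cite{PRR06} removes this defect.

\begin{definition}[Tolerant tester]
An $(\epsilon_1,\epsilon_2)$ tolerant tester for a property accepts every object at distance at most $\epsilon_1$ from the property, and rejects every object at distance more than $\epsilon_2$, in both cases with probability at least $2/3$.
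\end{definition}

Chen, Li and Luo \cite{CLL24} gave the first tolerant tester for junta unitaries, answering a question of \cite{CNY23}. It needs $\epsilon_2>8\epsilon_1$. They asked for a tester with arbitrarily close parameters, and for a query lower bound. Bao, Liu, Yao, Ye and Zhang \cite{BLY26} then showed that $O(k\log k)$ queries suffice for constants $\epsilon_2>2\sqrt2\,\epsilon_1$. For arbitrary parameters their tester reconstructs partial traces of $U$ entry by entry, and makes $2^{O(k\log k/(\epsilon_2-\epsilon_1))}$ queries.

\subsection{Our result}

A unitary is a \emph{junta on $T\subseteq[n]$} if it has the form $V_T\otimes I_{\overline T}$. Let $\mathcal V_T$ be the set of these unitaries, and let $\mathcal V_k$ be the union of the $\mathcal V_T$ with $|T|\le k$. As in \cite{CNY23,CLL24}, the distance between $n$-qubit unitaries is
\[
\dist(U,V)=\min_\theta\frac{\|e^{\ii\theta}U-V\|_F}{\sqrt{2^{n+1}}}=\sqrt{1-2^{-n}|\mathrm{Tr}(V^\dagger U)|}.
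\]

\begin{problem}\label{prob}
Given $k$, parameters $0<\epsilon_1<\epsilon_2<1$, and oracle access to $U$ and $U^\dagger$, decide whether $\dist(U,\mathcal V_k)\le\epsilon_1$ or $\dist(U,\mathcal V_k)>\epsilon_2$.
\end{problem}

We call $\epsilon_2^2-\epsilon_1^2$ the \emph{gap}. It is at least $(\epsilon_2-\epsilon_1)^2$, and it is $\Theta(\epsilon_2-\epsilon_1)$ when $\epsilon_2=\Omega(1)$. Let $Q(k,\gamma)$ be the largest query complexity of \Cref{prob} over all $n$ and all parameters with gap at least $\gamma$.

\begin{theorem}\label{thm:upper}
Let $k\ge2$ and $1/k\le\gamma\le1$. There is an algorithm that makes
\[
\exp\!\big(O(k^{1/3}\gamma^{-2/3}\log^{9/2}k)\big)
\]
queries to $U$ and $U^\dagger$ and, with probability at least $2/3$, estimates $\dist(U,\mathcal V_T)^2$ within $\gamma/3$ simultaneously for all $T$ with $|T|\le k$. In particular, $Q(k,\gamma)$ is at most this bound.
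\end{theorem}

\begin{theorem}\label{thm:lower}
There is a constant $\gamma_0>0$ such that for all $k$ and $1/k\le\gamma\le\gamma_0$,
\[
Q(k,\gamma)\ge(2k\gamma)^{\Omega(1/\gamma)}.
\]
This holds with $n\le4k$ and $\epsilon_1,\epsilon_2\in[1/2,3/4]$, even if the tester may also query the transpose and the complex conjugate of $U$, and controlled versions of all four oracles.
\end{theorem}

\begin{corollary}\label{cor}
If $\gamma\ge(\log^7k)/k$, then $Q(k,\gamma)=2^{o(k)}$. If $2^{-k}\le\gamma\le1/k$, then $Q(k,\gamma)=2^{\Theta(k)}$.
\end{corollary}

We make three remarks.

(i) For all constants $\epsilon_1<\epsilon_2$, \Cref{thm:upper} lowers the query complexity from $2^{\widetilde O(k)}$ to $2^{\widetilde O(k^{1/3})}$. The algorithm also finds a nearly optimal set of $k$ qubits. Its query count does not depend on $n$, and it needs no controlled queries.

(ii) For Boolean functions, $2^{k^{1/3}\mathrm{polylog}(k,1/\epsilon)}$ classical queries suffice at gap $\epsilon$ \cite{CPS26}. \Cref{thm:lower} shows that no such bound holds for unitaries. More generally, an upper bound $2^{\widetilde O(k^a\gamma^{-b})}$ requires $a+b\ge1$, and \Cref{thm:upper} attains equality.

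(iii) \Cref{thm:lower} gives $Q(k,\gamma)\ge k^{\Omega(1/\gamma)}$ for $k^{-0.99}\le\gamma\le\gamma_0$. In particular, every gap that tends to zero forces superpolynomially many queries.

\subsection{Technique Overview}

The squared distance from $U$ to $\mathcal V_T$ is $1-\|P_TU\|_1$, where $P_TU$ is the normalized partial trace of $U$ over $\overline T$. For a Boolean function, one can approximate all the numbers $P_Tf(x)$ at a common point $x$ and take absolute values \cite{NP24,CPS26}. The operators $P_TU$ need not commute, so they have no common point of evaluation. We proceed as follows.

\begin{enumerate}
\item[(i)] \textbf{Reduction to low-degree partial traces.} Pauli sampling gives a list of $2^{\widetilde O(k/D)}$ sets, called cores. For each $T$ there is a core $C$ such that $P_TU$ has Pauli degree essentially at most $D$ outside $C$. This step follows \cite{ITW21,CPS26}.

\item[(ii)] \textbf{One holomorphic function for each core.} Give each qubit a complex noise rate $z_i$ with $|z_i|\le1$. Alternating this noise with queries to $U$ and $U^\dagger$ defines a bounded holomorphic function of $z$ that we can evaluate. At the indicator vector of $T$ it approximates $\|P_TU\|_1$. We replace the rate $1$ by $1-t$ on $T\setminus C$. A M\"obius map sends the two rates $0$ and $1-t$ to $\mp(1-\Theta(\sqrt t))$, where the Taylor series converges after $\widetilde O(1/\sqrt t)$ orders. So $2^{\widetilde O(1/\sqrt t)}$ evaluations serve all sets with the same core.

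\item[(iii)] \textbf{The damping is harmless.} We prove that lowering the rate to $1-t$ changes the value by only $\widetilde O(\sqrt{Dt})$. The main ingredient is \Cref{lem:inverse}: the resolvent of a low-degree operator has low-degree approximations, even very near the spectrum. The total exponent is $\widetilde O(k/D+\sqrt D/\gamma)$, and we take $D=(k\gamma)^{2/3}$.

\item[(iv)] \textbf{The lower bound.} We build a cyclic walk with $\ell$ steps. Each step rotates $\Theta(k)$ target qubits by the angle $\pi/2\ell$, under the control of as many other qubits. Tracing out $\ell^2$ of the controls shrinks a step by only a constant factor, and one lap then shifts the targets by a vector that identifies those controls. We plant a parity pattern on the orbits of one such shift. It changes the trace norm by $\Theta(1/\ell^2)$, and it is hidden among $\binom{\Theta(k)}{\ell^2}$ candidates.
\end{enumerate}

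\subsection{Related Work}

\Cref{tab} lists the bounds that allow arbitrarily close parameters.

\begin{table}[ht]
\centering
\renewcommand\arraystretch{1.5}
\resizebox{\columnwidth}{!}{
\begin{tabular}{c|c|c}
\hline
& \textbf{Upper bound} & \textbf{Lower bound}\\ \hline
Boolean functions, classical queries & $2^{k^{1/3}\mathrm{polylog}(k,1/\gamma)}$ \cite{CPS26} & $k^{\Omega(\log(1/\gamma))}$ \cite{CP23}\\ \hline
Unitaries, prior work (constant gap) & $2^{\widetilde O(k)}$ \cite{BLY26} & $\Omega(\sqrt k)$ \cite{BGY26}\\ \hline
Unitaries, this paper & $2^{\widetilde O(k^{1/3}\gamma^{-2/3})}$ & $(2k\gamma)^{\Omega(1/\gamma)}$\\ \hline
\end{tabular}}
\caption{Tolerant $k$-junta testing with gap $\gamma$.}\label{tab}
\end{table}

\paragraph{Tolerant Testing of Boolean Juntas.}
Iyer, Tal and Whitmeyer \cite{ITW21} obtained $2^{\widetilde O(\sqrt k)}$ queries at constant gap, and Nadimpalli and Patel \cite{NP24} did so non-adaptively. Chen, Patel and Servedio \cite{CPS26} reached the exponent $1/3$. The cores of \Cref{sec:reduction}, and the balance between $k/D$ and $\sqrt D$, come from \cite{ITW21,CPS26}. Chen and Patel \cite{CP23} proved their lower bound by planting parities and counting the pairs of queries that could expose them, and we reuse this idea. Tal and Yuan \cite{TY26} extended that bound to show a superpolynomial quantum advantage.

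\paragraph{Testing of Quantum Juntas.}
Standard testing was studied in \cite{Wan11,CNY23}, and Bao, Gao and Yao \cite{BGY26} determined its complexity to be $\Theta(\sqrt k/\epsilon)$. We know of no published lower bound for the tolerant problem beyond those inherited from standard testing. The trace-norm formula for the distance, and the reduction to polynomially many candidate qubits, appear in \cite{BLY26}.

\paragraph{Other Tools.}
\Cref{lem:inverse} plays the role that strong anticoncentration plays for scalar polynomials \cite{Kan14}. Its proof combines partitions by Gaussian projections \cite{DIIM04} with the rank-of-the-boundary argument familiar from amenable groups \cite{Ele06}. Composing with a conformal map before truncating a Taylor series is a standard device; see \cite{Bar16}. We avoid controlled queries by Kitaev's eigenvector trick \cite{Kit95}, and we analyze the hard instances with Zhandry's recording method \cite{Zha19}.

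\subsection{Discussion}
\begin{enumerate}
\item At constant gap our bounds do not match: the complexity lies between $k^{\Omega(1)}$ and $2^{\widetilde O(k^{1/3})}$. More generally, they place $\gamma\log Q(k,\gamma)$ between $\Omega(\log(2k\gamma))$ and $\widetilde O((k\gamma)^{1/3})$. Which end is closer to the truth?
\item When $\epsilon_2$ is small, can the tester be made to depend only on the ratio $\epsilon_1/\epsilon_2$ in its exponent?
\item Unlike the tester of \cite{CLL24}, ours is adaptive and uses $U^\dagger$. We count queries only, and make no claim about running time.
\end{enumerate}

\subsection{Organization}
\Cref{sec:prelim} fixes notation. \Cref{sec:reduction} constructs the cores. \Cref{sec:tester} proves \Cref{thm:upper}, and \Cref{sec:lower} proves \Cref{thm:lower} and \Cref{cor}. \Cref{app} contains the proof of \Cref{lem:inverse}.

\section{Preliminaries}\label{sec:prelim}

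\subsection{Pauli Analysis}
Let $\tau$ be the trace normalized by $\tau(I)=1$. Put $\ip XY=\tau(X^\dagger Y)$, $\|X\|_2=\ip XX^{1/2}$ and $\|X\|_1=\tau|X|$. Then $\|X\|_1\le\|X\|_2\le\|X\|$, where $\|X\|$ is the operator norm. The Pauli strings $\sigma_x$ form an orthonormal basis, and we write $X=\sum_x\widehat X(x)\sigma_x$.

For a set $J$ of qubits, the \emph{$J$-degree} of $\sigma_x$ is $|\supp(x)\cap J|$. An operator has $J$-degree at most $\Delta$ if all the strings in its expansion do. Let $N_J$ be the linear map that multiplies each string by its $J$-degree. A non-identity Pauli matrix anticommutes with two of the four Pauli matrices, so
\begin{equation}\label{eq:dirichlet}
\ip X{N_JX}=\frac18\sum_{i\in J}\sum_{\alpha=0}^3\big\|X-\sigma_\alpha^{(i)}X\sigma_\alpha^{(i)}\big\|_2^2,
\end{equation}
where $\sigma_\alpha^{(i)}$ acts on qubit $i$.

\subsection{Distance to Juntas}
Let $P_T$ be the orthogonal projection onto the span of the strings supported in $T$. It averages the conjugations by Pauli strings on $\overline T$, so it contracts all three norms. If $Y$ acts only on $T$, then $P_T(XY)=P_T(X)Y$ and $P_T(YX)=YP_T(X)$. Define
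\[
F(T)=\|P_TU\|_1 .
\]
This function is monotone in $T$.

\begin{fact}[\cite{BLY26}]\label{fact}
$\dist(U,\mathcal V_T)^2=1-F(T)$.
\end{fact}
\begin{proof}
For $V\in\mathcal V_T$ we have $\tau(V^\dagger U)=\tau(V^\dagger P_TU)$. By the polar decomposition, the largest modulus of this number is $\|P_TU\|_1$.
\end{proof}

\subsection{The Choi--Jamio\l kowski Isomorphism}
Applying $X$ to one half of a collection of EPR pairs defines an isometry from operators to state vectors. It maps Pauli strings to products of Bell states. Left multiplication by a unitary corresponds to applying that unitary to the first halves. A Bell measurement of the state of $U$ costs one query and returns $x$ with probability $|\widehat U(x)|^2$. Let $\mu$ be the distribution of $\supp(x)$.

\section{Reducing to Low-degree Partial Traces}\label{sec:reduction}

\begin{definition}
A set $C\subseteq T$ is a \emph{$(D,p)$-core} of $T$ if
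\[
\Pr_{S\sim\mu}\big[S\subseteq T\text{ and }|S\setminus C|>D\big]\le2^{-p}.
\]
\end{definition}
Equivalently, the part of $P_TU$ with $(T\setminus C)$-degree above $D$ has squared $2$-norm at most $2^{-p}$.

\begin{proposition}\label{prop:core}
Let $0<\delta<1$, and let $D,p\ge1$ be integers. With $\poly(k,1/\delta,2^p)$ queries one can compute a set $\Omega$ of $\poly(k/\delta)$ qubits, and a set $C(T)\subseteq T$ for every $T\subseteq\Omega$ with $|T|\le k$. At most $\poly(k,1/\delta,2^p)^{k/D}$ distinct sets $C(T)$ occur. With probability at least $0.98$,
\begin{enumerate}
\item $|F(T)-F(T\cap\Omega)|\le\delta$ for all $T\subseteq[n]$ with $|T|\le k$;
\item each $C(T)$ is a $(D,p)$-core of $T$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $w_i=\Pr_{S\sim\mu}[i\in S,\ |S|\le k]$. Since $\sum_iw_i\le k$, at most $k^2/\delta^2$ qubits have $w_i\ge\delta^2/k$. Draw $\lceil(k/\delta^2)\ln(100k^2/\delta^2)\rceil$ samples from $\mu$, and let $\Omega$ be the union of those of size at most $k$. With probability at least $0.99$ it contains all these qubits. In that case, for $|T|\le k$,
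\[
\|P_TU-P_{T\cap\Omega}U\|_2^2\le\sum_{i\in T\setminus\Omega}w_i\le\delta^2,
\]
which gives the first claim.

For $C\subseteq T\subseteq\Omega$, let $\mathcal E_{C,T}$ be the family of sets $S\subseteq T$ with $|S\setminus C|>D$. Draw $m=\lceil2^p\ln(100\cdot3^{|\Omega|})\rceil$ new samples. By a union bound, with probability at least $0.99$ every family $\mathcal E_{C,T}$ of measure above $2^{-p}$ contains a sample.

Given $T$, start from $C=\emptyset$. While some sample $S$ lies in $\mathcal E_{C,T}$, replace $C$ by $C\cup S$. Let $C(T)$ be the final set. Then $\mathcal E_{C(T),T}$ contains no sample, which gives the second claim. Each step adds more than $D$ elements of $T$, so $C(T)$ is a union of at most $k/D$ samples. There are at most $(m+1)^{k/D}$ such unions.
\end{proof}

\section{Tolerant Quantum Junta Tester}\label{sec:tester}

\subsection{Damped Resolvents}

Add a qubit numbered $0$, and define the Hermitian unitary
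\[
H=\kb10\otimes U+\kb01\otimes U^\dagger .
\]
For $s>0$ let $a=a(s)=(1+s^2)^{-1/2}$, and let $V_s$ denote left multiplication by the unitary $a(I+\ii sH)$. For $z\in\mathbb C^n$ with all $|z_i|\le1$, define the noise operator
\[
\mathcal T_z\sigma_x=\Big(\prod_{i\in\supp(x)\setminus\{0\}}z_i\Big)\sigma_x .
\]
It is a contraction for the $2$-norm.

\begin{definition}
The \emph{damped resolvent} of $U$ at scale $s$ is
\begin{equation}\label{eq:phi}
\Phi_s(z)=(1-a^2)\ip I{(1-a\mathcal T_zV_s)^{-1}I}=(1-a^2)\sum_{j\ge0}a^j\ip I{(\mathcal T_zV_s)^jI}.
\end{equation}
\end{definition}

The series converges uniformly. So $\Phi_s$ is continuous on the closed polydisc and holomorphic inside it. The next proposition relates it to the singular values of $P_TU$.

\begin{proposition}\label{prop:damp}
Let $|T|\le k$, $0<t\le1/(2D)$ and $2^{-p}\le t^2/k$. Let $C$ be a $(D,p)$-core of $T$. Put $z_i=1$ on $C$, $z_i=1-t$ on $T\setminus C$, and $z_i=0$ elsewhere. Let $B=P_{T\cup\{0\}}H$. Then, for every $s\ge\sqrt{2t}$,
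\[
\left|\Phi_s(z)-\tau\!\left(\frac{s^2}{s^2+B^2}\right)\right|=O\!\left(\frac{p^{3/2}\sqrt{Dt}}{s}\right).
\]
\end{proposition}

We need two lemmas. The first is proved in \Cref{app}. Its main error term does not depend on $s$, which is what leads to the threshold $1/k$.

\begin{lemma}[Low-degree approximate inverse]\label{lem:inverse}
Let $B$ be a Hermitian operator on qubits with $\|B\|\le1$, let $J$ be a set of these qubits, and let $D,p,\Delta\ge1$ be integers. Suppose that the part of $B$ with $J$-degree above $D$ has squared $2$-norm at most $2^{-p}$. Then for each $0<s\le1$ there is an operator $u$ of $J$-degree at most $\Delta$ with
\[
\big\|(I-\ii B/s)u-I\big\|_2^2\le23\,p^{3/2}\sqrt{D/\Delta}+20\cdot2^{-p}/s^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:stable}
On a finite-dimensional Hilbert space, let $A=1-\ii Y$ with $Y$ Hermitian, and let $M\ge0$. For all vectors $e,u,v$,
\[
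\big|\ip e{A^{-1}e}-\ip e{(A+M)^{-1}e}\big|\le2\big(\|M^{1/2}u\|+\|Au-e\|\big)\big(\|M^{1/2}v\|+\|A^\dagger v-e\|\big).
\]
\end{lemma}

\begin{proof}
Let $G=(A+M)^{-1}$ and $S=(1+M)^{1/2}$. Since $A+M=S(1-\ii S^{-1}YS^{-1})S$, we have $\|SGS\|\le1$. Hence $G$, $M^{1/2}G$, $GM^{1/2}$ and $M^{1/2}GM^{1/2}$ all have norm at most $1$.

The difference $R=A^{-1}-G$ has norm at most $2$, and
\[
AR=MG,\qquad RA=GM,\qquad ARA=M-MGM.
\]
Write $e=Au+e_1=A^\dagger v+e_2$. Then
\[
\ip e{Re}=\ip v{(M-MGM)u}+\ip v{MGe_1}+\ip{e_2}{GMu}+\ip{e_2}{Re_1}.
\]
Bounding the four terms separately proves the lemma.
\end{proof}

\begin{proof}[Proof of \Cref{prop:damp}]
We work in the space of operators on $T\cup\{0\}$. Let $J=T\setminus C$, $N=N_J$ and $\Gamma=(1-t)^N$, so that $\mathcal T_z=\Gamma P_{T\cup\{0\}}$. We have
\[
B=\kb10\otimes P_TU+\kb01\otimes(P_TU)^\dagger .
\]
So $B$ is a Hermitian contraction with symmetric spectrum. Both $B$ and $-B$ satisfy the hypothesis of \Cref{lem:inverse}.

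The operator $y=(1-a\mathcal T_zV_s)^{-1}I$ satisfies $y=I+a\mathcal T_zV_sy$. Hence it acts only on $T\cup\{0\}$, and $P_{T\cup\{0\}}(Hy)=By$. Since $\Gamma I=I$, the equation becomes $\Gamma^{-1}y-a^2(I+\ii sB)y=I$. Let $A$ be left multiplication by $I-\ii B/s$, and put
\[
M=(1+s^{-2})(\Gamma^{-1}-1)\ge0 .
\]
Using $1-a^2=a^2s^2$, the equation reads $(1-a^2)(A+M)y=I$. Therefore
\[
\Phi_s(z)=\ip I{(A+M)^{-1}I},\qquad\text{while}\qquad\ip I{A^{-1}I}=\tau\!\left(\frac{s^2}{s^2+B^2}\right)
\]
by the symmetry of the spectrum.

Put $K=p^{3/2}\sqrt D$. We will find $u$ with
\begin{equation}\label{eq:goal}
\|Au-I\|_2^2+\ip u{Mu}=O(K\sqrt t/s).
\end{equation}
The same argument for $-B$ gives the corresponding $v$ for $A^\dagger$, and \Cref{lem:stable} finishes the proof. Since $(1-t)^{-j}\le1+2tj$ for $j\le1/(2t)$,
\begin{equation}\label{eq:MN}
\ip u{Mu}\le2t(1+s^{-2})\ip u{Nu}\qquad\text{if $u$ has $J$-degree at most $1/(2t)$.}
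\end{equation}

\emph{Case $s\le1$.} Choose an integer $h\ge0$ with $s^2/(4t)<2^h\le s^2/(2t)$. For $0\le j\le h$, apply \Cref{lem:inverse} with $\Delta=2^j$ to get $u_j$. The second error term there is at most $10t\le10\cdot2^{-j/2}$, so
\[
\|Au_j-I\|_2\le\eta_j:=\sqrt{33K}\;2^{-j/4}.
\]
As $\|A^{-1}\|\le1$, we also have $\|u_j-A^{-1}I\|_2\le\eta_j$. The difference $u_j-u_{j-1}$ has $J$-degree at most $2^j$ and $2$-norm at most $2\eta_{j-1}$. Thus
\[
\|N^{1/2}u_h\|_2\le(1+\eta_0)+\sum_{j=1}^h2^{j/2}\cdot2\eta_{j-1}=O\big(\sqrt K\,2^{h/4}\big).
\]
By \eqref{eq:MN}, $\ip{u_h}{Mu_h}=O(tK2^{h/2}/s^2)=O(K\sqrt t/s)$. Also $\eta_h^2=O(K\sqrt t/s)$. So $u=u_h$ satisfies \eqref{eq:goal}.

\emph{Case $s>1$.} Let $g=(I-\ii B/s)^{-1}$. For any unitary $\sigma$, the resolvent identity gives $\|g-\sigma g\sigma^\dagger\|_2\le\|B-\sigma B\sigma^\dagger\|_2/s$. By \eqref{eq:dirichlet},
\[
\ip g{Ng}\le\ip B{NB}/s^2\le(D+k2^{-p})/s^2\le2D/s^2 .
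\]
Let $u$ be the part of $g$ with $J$-degree at most $1/(2t)$. Since $\|A\|^2\le2$, we get $\|Au-I\|_2^2\le2\|u-g\|_2^2\le4t\ip g{Ng}$. By \eqref{eq:MN}, $\ip u{Mu}\le4t\ip g{Ng}$. The sum is at most $16Dt/s^2$, which gives \eqref{eq:goal} because $Dt\le1$.
\end{proof}

\subsection{Estimating All Partial Traces at Once}

For $0<\delta<1$ define
\[
\Theta(z)=\frac2\pi\int_\delta^{1/\delta}\big(1-\Phi_s(z)\big)\,ds .
\]
This function is also continuous on the closed polydisc and holomorphic inside it. For $|\lambda|\le1$, the integral $\frac2\pi\int_0^\infty\frac{\lambda^2}{\lambda^2+s^2}\,ds$ equals $|\lambda|$, and restricting it to $[\delta,1/\delta]$ loses at most $2\delta$. Moreover $\tau|B|=F(T)$. So, in the setting of \Cref{prop:damp} and for $2t\le\delta^2$,
\begin{equation}\label{eq:theta}
|\Theta(z)-F(T)|\le2\delta+O\big(p^{3/2}\sqrt{Dt}\,\log(1/\delta)\big).
\end{equation}

\begin{algorithm}[htb]
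\caption{Resolvent Sampler}\label{alg:sampler}
\KwIn{Oracle access to $U$ and $U^\dagger$, a point $z$ of the closed polydisc, and $\delta$.}
Draw $s$ uniformly from $[\delta,1/\delta]$, and draw $j\ge0$ with probability $(1-a)a^j$, where $a=a(s)$\;
Use two Hadamard tests to obtain $\xi\in\{\pm1\pm\ii\}$ with mean $\ip I{(\mathcal T_zV_s)^jI}$\;
\Return $\frac2\pi\left(\frac1\delta-\delta\right)\big(1-(1+a)\xi\big)$\;
\end{algorithm}

\begin{lemma}\label{lem:sampler}
The output of \Cref{alg:sampler} has mean $\Theta(z)$ and modulus at most $3/\delta$. The algorithm can be run with $O(1/\delta^2)$ uncontrolled queries in expectation.
\end{lemma}

\begin{proof}
The mean follows from \eqref{eq:phi}, and the modulus is at most $\frac2\pi(1+2\sqrt2)/\delta$. The expectation of $j$ is $a/(1-a)\le4/\delta^2$. It remains to implement the Hadamard tests with $O(j)$ queries.

The operator $I$ corresponds to $n+1$ EPR pairs. On these pairs $\mathcal T_z$ is a tensor product of known two-qubit contractions. Each of them is a block of a known unitary with a fresh ancilla.

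Let $\mathsf C=\kb00\otimes I+\kb11\otimes U$ and $\tan\vartheta=s$. Then $a(I+\ii sH)=\mathsf Ce^{\ii\vartheta X_0}\mathsf C^\dagger$, where $X_0$ is the Pauli $X$ on qubit $0$. To control this unitary it is enough to control the middle factor.

Finally we replace $\mathsf C$ by an uncontrolled query. Add a maximally mixed $n$-qubit register. Using controlled swaps, apply $U$ to the main register if qubit $0$ is $1$, and to the new register otherwise. Treat $\mathsf C^\dagger$ in the same way. The new register is a mixture of eigenvectors of $U$. On an eigenvector with eigenvalue $e^{\ii\varphi}$, the circuit implements $V_s$ exactly, but for $e^{-\ii\varphi}U$ in place of $U$. This conjugates $H$ by a unitary on qubit $0$. Such a conjugation fixes $I$ and commutes with $\mathcal T_z$, so $\ip I{(\mathcal T_zV_s)^jI}$ is unchanged.
\end{proof}

\begin{lemma}\label{lem:learn}
Let $\Psi$ be continuous on the closed unit polydisc in $\mathbb C^m$ and holomorphic inside it. Suppose that for any $\zeta$ with all $|\zeta_i|=1$ we can sample a variable $Y_\zeta$ with $\E Y_\zeta=\Psi(\zeta)$ and $|Y_\zeta|\le3/\delta$. Let $0<\kappa,\beta<1$ and $d=\lceil\kappa^{-1}\ln(3/(\delta^2\kappa))\rceil$. From $\lceil9(m+1)^{3d}/(\beta\delta^4)\rceil$ samples we can compute a polynomial that, with probability at least $1-\beta$, is within $2\delta$ of $\Psi$ at all points with $\|\zeta\|_\infty\le1-\kappa$.
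\end{lemma}

\begin{proof}
By the maximum principle, $|\Psi|\le3/\delta$. Apply Cauchy's estimate on complex lines through the origin. It shows that the homogeneous part of $\Psi$ of degree $j$ is at most $(3/\delta)(1-\kappa)^j$ in modulus when $\|\zeta\|_\infty\le1-\kappa$. The parts of degree above $d$ therefore contribute at most $3e^{-\kappa d}/(\delta\kappa)\le\delta$.

There are at most $(m+1)^d$ monomials $\zeta^\nu$ of degree at most $d$. The Taylor coefficient of $\zeta^\nu$ is $\E[Y_\zeta\overline{\zeta^\nu}]$, where $\zeta$ is uniform on the torus. By Chebyshev's inequality and a union bound, with probability at least $1-\beta$ the empirical means give all these coefficients within $\delta(m+1)^{-d}$.
\end{proof}

\subsection{Proof of \texorpdfstring{\Cref{thm:upper}}{the upper bound}}

Let $c_0>0$ be a small absolute constant, and let $L=\log_2(2k)$. Set
\begin{gather*}
\delta=\frac\gamma{20},\qquad D=\big\lceil(k\gamma)^{2/3}\big\rceil,\qquad\kappa=\frac{c_0\gamma}{\sqrt D\,L^{5/2}},\qquad\rho=1-\kappa,\\
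t=\frac{\kappa^2}{1+\rho^2},\qquad p=\big\lceil\log_2(k/t^2)\big\rceil .
\end{gather*}
The M\"obius map $\psi(\zeta)=(\zeta+\rho)/(1+\rho\zeta)$ is an automorphism of the closed disc, with
\[
\psi(-\rho)=0,\qquad\psi(\rho)=1-t .
\]
For $C\subseteq\Omega$ and $\zeta\in\mathbb C^{\Omega\setminus C}$, define $\Psi_C(\zeta)=\Theta(z)$, where $z_i=1$ on $C$, $z_i=\psi(\zeta_i)$ on $\Omega\setminus C$, and $z_i=0$ outside $\Omega$.

\begin{algorithm}[htb]
\caption{Tolerant Quantum Junta Tester}\label{alg:tester}
\KwIn{Oracle access to $U$ and $U^\dagger$, and $k,\gamma,\epsilon_1,\epsilon_2$ with $\epsilon_2^2-\epsilon_1^2\ge\gamma$.}
Compute $\Omega$ and the sets $C(T)$ by \Cref{prop:core}, and let $\mathcal C$ be the family of these sets\;
\For{each $C\in\mathcal C$}{
Learn a polynomial $\widetilde\Psi_C$ for $\Psi_C$ by \Cref{alg:sampler} and \Cref{lem:learn}, with $\beta=1/(100|\mathcal C|)$\;
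}
\For{each $T\subseteq\Omega$ with $|T|\le k$}{
Set $\widetilde F(T)=\mathrm{Re}\,\widetilde\Psi_{C(T)}(\zeta)$, where $\zeta_i=\rho$ for $i\in T$ and $\zeta_i=-\rho$ otherwise\;
}
\Return accept if $\max_T\widetilde F(T)\ge1-(\epsilon_1^2+\epsilon_2^2)/2$, and reject otherwise\;
\end{algorithm}

\paragraph{Correctness.} With probability at least $0.97$, \Cref{prop:core} and all uses of \Cref{lem:learn} succeed. The point $\zeta$ chosen for $T$ corresponds to the point $z$ of \Cref{prop:damp}.

We have $\kappa^2/2\le t\le\kappa^2$. So $2t\le\delta^2$ and $t\le1/(2D)$ when $c_0$ is small. Since $\gamma\ge1/k$, we also have $p=O(L\log(1/c_0))$ and $\log(1/\delta)=O(L)$. The last term of \eqref{eq:theta} is then $O(c_0\log^{3/2}(1/c_0)\,\gamma)$. We fix $c_0$ so that it is at most $\delta$.

Adding the error of \Cref{lem:learn} gives $|\widetilde F(T)-F(T)|\le5\delta$ for $T\subseteq\Omega$. For any other $T$ of size at most $k$, set $\widetilde F(T)=\widetilde F(T\cap\Omega)$. Every error is at most $6\delta<\gamma/3$. By \Cref{fact}, the numbers $1-\widetilde F(T)$ are the required estimates, and \Cref{alg:tester} answers correctly.

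\paragraph{Query complexity.} The quantities $1/\delta$, $2^p$ and $|\Omega|$ are polynomial in $k$. Hence $\log|\mathcal C|=O(Lk/D)$, and the degree in \Cref{lem:learn} is $d=O(L/\kappa)$. The logarithm of the expected number of queries is
\[
O\!\left(\frac{Lk}D+\frac{L^2}\kappa\right)=O\!\left(\frac{Lk}D+\frac{L^{9/2}\sqrt D}\gamma\right)=O\big(k^{1/3}\gamma^{-2/3}L^{9/2}\big).
\]
Stopping at $100$ times this bound on the expectation adds at most $0.01$ to the failure probability. \qed

\section{Lower Bound for Tolerant Quantum Junta Testing}\label{sec:lower}

Assume $1/k\le\gamma\le1/20000$, so that $k\ge20000$. Let $\ell\ge2$ be the largest power of two with $5000\,\ell^2\gamma\le1$. Put
\[
b=\ell^2,\qquad m=2\lfloor k/6\rfloor .
\]
Both numbers are even. Also $k/4\le m\le k/3$, and $1/(20000\gamma)<b\le1/(5000\gamma)\le m/2$. Let $\mathcal Y$ be the set of vectors in $\mathbb F_2^m$ of weight $m-b$. Then
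\begin{equation}\label{eq:Y}
|\mathcal Y|\ge(m/b)^b\ge(1250\,k\gamma)^{1/(20000\gamma)} .
\end{equation}

\subsection{Hidden Triples}

Identify $\mathbb F_2^m$ linearly with the field of order $2^m$. As $m$ is even, this field contains an element $\omega$ with $\omega^2+\omega+1=0$. For $y\in\mathcal Y$ define
\[
\pi_y(v)=\omega(v+y).
\]
This permutation has order three and exactly one fixed point. We call its other orbits \emph{$y$-triples}. An ordered pair $(v,\pi_y(v))$ determines $y$. For $f:\mathbb F_2^m\to\{0,1\}$, call a triple \emph{odd} if the sum of $f$ over it is odd. Let $\mathcal D_y$ be the uniform distribution on the functions for which every $y$-triple is odd.

\begin{lemma}\label{lem:query}
A quantum algorithm with $q\ge1$ queries to $f$ distinguishes a uniform $f$ from $f\sim\mathcal D_y$, for a uniform $y\in\mathcal Y$, with advantage at most $4q^{7/2}/\sqrt{|\mathcal Y|}$.
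\end{lemma}

\begin{proof}
Defer all measurements and use phase queries. For a set $K\subseteq\mathbb F_2^m$, let $\chi_K(f)=(-1)^{\sum_{v\in K}f(v)}$. For a vector $\Xi=\sum_K\xi_K\otimes|K\rangle$, write $\Xi(f)=\sum_K\chi_K(f)\xi_K$. For uniform $f$ we have $\E\|\Xi(f)\|^2=\|\Xi\|^2$.

The state after $j$ queries is $\Psi_j(f)$, where $\Psi_j=\mathcal U_j\Psi_{j-1}$. The unitary $\mathcal U_j$ toggles the queried point in $K$ and then applies the algorithm's next unitary. Thus $\Psi_j$ is a unit vector supported on sets with $|K|\le j$, and it does not depend on $y$. For every $\Xi$, the vector $(\mathcal U_j\Xi)(f)$ is obtained from $\Xi(f)$ by the $j$th step of the algorithm on $f$.

Fix $y$. Call $K$ \emph{good} if it has at most one point in each $y$-triple, and let $G$ project onto the good sets. Put $\alpha_y=\sum_{j\le q}\|(1-G)\Psi_j\|$. A set of size at most $q$ fails to be good for at most $q^2$ values of $y$. So, by Jensen's inequality,
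\begin{equation}\label{eq:alpha}
\E_y\,\alpha_y\le q^2/\sqrt{|\mathcal Y|}.
\end{equation}
Define $\widetilde\Psi_0=\Psi_0$, $\widetilde\Psi_j=G\mathcal U_j\widetilde\Psi_{j-1}$ and $\Xi_j=(1-G)\mathcal U_j\widetilde\Psi_{j-1}$. We have
\[
\Psi_j-\widetilde\Psi_j=(1-G)\Psi_j+G\mathcal U_j(\Psi_{j-1}-\widetilde\Psi_{j-1}).
\]
By induction, $\|\Psi_j-\widetilde\Psi_j\|\le\sum_{i\le j}\|(1-G)\Psi_i\|\le\alpha_y$. It follows also that $\|\Xi_j\|\le\|(1-G)\Psi_j\|+\|\Psi_{j-1}-\widetilde\Psi_{j-1}\|\le\alpha_y$.

Call $K$ and $K'$ \emph{equivalent} if their symmetric difference is a union of $y$-triples. Under $\mathcal D_y$, the characters of equivalent sets agree up to sign, and all other pairs are orthogonal. Distinct good sets are not equivalent. So for the accepting projection $\Pi$, the number $\E\|\Pi\widetilde\Psi_q(f)\|^2$ is the same under the uniform distribution and under $\mathcal D_y$, and it is at most $1$.

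Every set in the support of $\Xi_j$ has two points in exactly one triple, and at most one point in each other triple. Replacing this pair by the third point of its triple gives the unique equivalent good set. The original set is determined by that good set and one of its points. So each equivalence class meets the support of $\Xi_j$ at most $q$ times. By Cauchy--Schwarz, $\E_{f\sim\mathcal D_y}\|\Xi_j(f)\|^2\le q\alpha_y^2$.

For every $f$ we have $\|\Psi_q(f)-\widetilde\Psi_q(f)\|\le\sum_j\|\Xi_j(f)\|$. The root mean square of the left side is therefore at most $q^{3/2}\alpha_y$ under $\mathcal D_y$. Under the uniform distribution it is at most $\alpha_y$. Hence the two acceptance probabilities differ by at most $2(1+q^{3/2})\alpha_y$. Now apply \eqref{eq:alpha}.
\end{proof}

\subsection{The Hard Unitaries}

We use the following registers:
\begin{itemize}
\item $m$ \emph{control} qubits;
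\item $k-(m-b)$ \emph{work} qubits, consisting of $m$ target qubits with basis $\mathbb F_2^m$, a clock with $\ell$ states, two qubits $\mathsf a$ and $\mathsf b$, and padding;
\item two \emph{sink} registers of $k+1$ qubits each.
\end{itemize}
There is room for the work registers because $2m+\log_2\ell+2\le k$. In total, $n=3k+b+2\le4k$.

Let $Z_j$ act on control $j$, and let $X_j$ act on target $j$. Put $\theta=\pi/(2\ell)$ and $c=\cos^b\theta$. Since $\cos\theta\ge e^{-\theta^2}$, we have $c\ge e^{-\pi^2/4}>1/12$. Define
\begin{gather*}
R=\prod_{j=1}^me^{\ii\theta Z_jX_j},\qquad O_f|v\rangle=\ii^{f(\omega v)}|\omega v\rangle,\\
\Lambda=\sum_{h=0}^{\ell-2}\kb{h+1}h\otimes R+\kb0{\ell-1}\otimes O_fR .
\end{gather*}
Here $O_f$ acts on the targets, and $h$ is the clock value.

Let $E$ be a unitary on $\mathsf a$ with $E|0\rangle=(\sqrt c\,|0\rangle+|1\rangle)/\sqrt{1+c}$. Put
\[
W=E^\dagger\big(\kb00_{\mathsf a}\otimes I-\kb11_{\mathsf a}\otimes\Lambda\big)E,\qquad\text{so that}\qquad\langle0|_{\mathsf a}W|0\rangle_{\mathsf a}=\frac{cI-\Lambda}{1+c}.
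\]
For $j=1,2$, let $S_j$ apply $Z^{\otimes(k+1)}$ to the $j$th sink if $\mathsf a$ is $1$. Let $X_{\rm work}$ flip every work qubit. The hard unitary is
\[
U_f=X_{\rm work}\big(\kb00_{\mathsf b}\otimes I+\kb11_{\mathsf b}\otimes S_1WS_2\big).
\]
The function $f$ enters only through one controlled diagonal phase $\ii^{f(\cdot)}$. So each oracle allowed in \Cref{thm:lower} can be simulated with two queries to $f$.

\begin{lemma}\label{lem:value}
Let $\varphi_y(f)$ be the fraction of $y$-triples that are odd. Put
\[
\lambda=\frac c{4(1+c)},\qquad a_0=\frac{\cot(\pi/12\ell)}{3\ell},\qquad a_1=\frac{\tan(\pi/24\ell)}{3\ell}.
\]
Then
\[
\left|\max_{|T|\le k}\|P_TU_f\|_1-\frac12-\lambda\Big(a_0+a_1\max_{y\in\mathcal Y}\varphi_y(f)\Big)\right|\le\lambda\,2^{1-m}.
\]
\end{lemma}

\begin{proof}
Let $|T|\le k$. Each sink has a qubit outside $T$, so $P_T$ removes every term that contains the $Z$ string of a sink. Thus
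\[
P_TU_f=P_T\big(X_{\rm work}(\kb00_{\mathsf b}+Y)\big),\qquad Y=\kb11_{\mathsf b}\otimes\kb00_{\mathsf a}\otimes\frac{cI-\Lambda}{1+c}.
\]

Suppose that $T$ misses a work qubit. The operator $X_{\rm work}\kb00_{\mathsf b}$ is a tensor product whose factor on that qubit is traceless, so $P_T$ removes it. Hence $\|P_TU_f\|_1\le\|Y\|_1\le1/4$.

Otherwise $T$ contains at most $m-b$ controls, and its sink qubits have no effect. By monotonicity we need only consider the sets $T_y$, for $y\in\mathcal Y$, that consist of the work qubits and the controls $j$ with $y_j=1$.

Tracing out control $j$ replaces $e^{\ii\theta Z_jX_j}$ by $\cos\theta$. So $P_{T_y}\Lambda=c\Lambda_y$, where $\Lambda_y$ is defined like $\Lambda$ with $R_y=\prod_{j:y_j=1}e^{\ii\theta Z_jX_j}$ in place of $R$. Therefore
\begin{equation}\label{eq:Fy}
\|P_{T_y}U_f\|_1=\tfrac12+\lambda\|I-\Lambda_y\|_1 .
\end{equation}
This exceeds $1/4$, so the maximum is attained at some $T_y$.

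We now compute the spectrum of the unitary $\Lambda_y$. Fix the eigenvalues $x_j=\pm1$ of the operators $Z_j$. Since $\ell\theta=\pi/2$, the operator $R_y^\ell$ equals $\chi\prod_{j:y_j=1}X_j$, where $\chi=\ii^{m-b}\prod_{j:y_j=1}x_j$. As $m-b$ is even and positive, $\chi$ takes the values $1$ and $-1$ equally often. At clock value $0$ we obtain
\[
\Lambda_y^\ell\,|0,v\rangle=\chi\,\ii^{f(\pi_y(v))}\,|0,\pi_y(v)\rangle .
\]

Consider a $y$-triple containing $v$, and let $r$ be the sum of $f$ over it. The vectors $\Lambda_y^j|0,v\rangle$ with $0\le j<3\ell$ are orthonormal and span an invariant subspace. The eigenvalues on this subspace are the $3\ell$-th roots of $\chi\,\ii^r$. Different orbits give orthogonal subspaces. Taking both values of $\chi$ together, the triple contributes the $6\ell$ solutions of $\zeta^{6\ell}=(-1)^r$, with equal multiplicities.

For every positive integer $M$,
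\[
\sum_{\zeta^M=1}|1-\zeta|=2\cot\frac\pi{2M},\qquad\sum_{\zeta^M=-1}|1-\zeta|=\frac2{\sin(\pi/2M)}=2\cot\frac\pi{2M}+2\tan\frac\pi{4M}.
\]
So the mean of $|1-\zeta|$ is $a_0$ for an even triple, and $a_0+a_1$ for an odd triple. The fixed point of $\pi_y$ accounts for a fraction $2^{-m}$ of the dimension, and $|1-\zeta|\le2$. Hence $\|I-\Lambda_y\|_1$ is within $2^{1-m}$ of $a_0+a_1\varphi_y(f)$. Substituting into \eqref{eq:Fy} proves the lemma.
\end{proof}

\subsection{Proof of \texorpdfstring{\Cref{thm:lower} and \Cref{cor}}{the lower bound}}

\begin{proof}[Proof of \Cref{thm:lower}]
We have $1/52\le\lambda\le1/8$ and $a_0+a_1\le2$. Also $a_1\ge1/(24\ell^2)\ge1/(12m)$, so $2^{1-m}\le a_1/24$. Define
\[
\epsilon_1^2=\tfrac12-\lambda\big(a_0+a_1-2^{1-m}\big),\qquad\epsilon_2^2=\epsilon_1^2+\gamma .
\]
Both parameters lie in $[1/2,3/4]$. If $f\sim\mathcal D_y$, then $\varphi_y(f)=1$. By \Cref{fact} and \Cref{lem:value}, $\dist(U_f,\mathcal V_k)\le\epsilon_1$.

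Now let $f$ be uniform. For each $y$, the parities of the $(2^m-1)/3$ triples are independent and uniform. By Hoeffding's inequality and a union bound, $\max_y\varphi_y(f)\le2/3$ except with probability $2^me^{-(2^m-1)/54}<0.01$. In that case
\[
\dist(U_f,\mathcal V_k)^2-\epsilon_1^2\ge\lambda\Big(\frac{a_1}3-2^{2-m}\Big)\ge\frac{\lambda a_1}4\ge\frac1{4992\,\ell^2}>\gamma .
\]
So $\dist(U_f,\mathcal V_k)>\epsilon_2$.

A tester with $q$ queries therefore distinguishes the two distributions of \Cref{lem:query} with advantage at least $0.3$, using $2q$ queries to $f$. Hence $q=\Omega(|\mathcal Y|^{1/7})$. By \eqref{eq:Y}, this is $(2k\gamma)^{\Omega(1/\gamma)}$ once $\gamma_0$ is small enough.
\end{proof}

\begin{proof}[Proof of \Cref{cor}]
For $\gamma\ge(\log^7k)/k$, the exponent in \Cref{thm:upper} is $O(k/\log^{1/6}k)$. For $\gamma\le1/k$ we have $Q(k,\gamma)\ge Q(k,1/k)=2^{\Omega(k)}$ by \Cref{thm:lower}.

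The matching upper bound is routine tomography. Let $\beta$ be a small constant multiple of $\gamma2^{-k}$. With high probability, $O(\beta^{-2}\log(1/\beta))$ Bell measurements produce a list that contains every $x$ with $|\widehat U(x)|\ge\beta$. The numbers $\widehat U(x)\overline{\widehat U(x')}$ are entries of the density matrix of the Choi state. With $\poly(1/\beta)$ copies we can estimate them within $\beta^3$ for all listed $x$ and $x'$.

If no estimated diagonal entry exceeds $2\beta^2$, then all Pauli coefficients are $O(\beta)$, and we estimate them by $0$. Otherwise, divide the column of a largest diagonal entry by the square root of that entry, and estimate the unlisted coefficients by $0$. In both cases we know all coefficients within $O(\beta)$, up to a common phase. Each $P_TU$ with $|T|\le k$ has at most $4^k$ coefficients, so we know $F(T)$ within $O(2^k\beta)\le\gamma/3$. Thus $Q(k,\gamma)\le\poly(2^k/\gamma)$.
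\end{proof}

\begin{thebibliography}{DIIM04}

\bibitem[Bar16]{Bar16} A. Barvinok. \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.

\bibitem[BGY26]{BGY26} J. Bao, M. Gao and P. Yao. Optimal quantum junta testing. arXiv:2609.37926, 2026.

\bibitem[BLY+26]{BLY26} Z. Bao, Y. Liu, P. Yao, Z. Ye and J. Zhang. Efficient non-adaptive quantum algorithms for tolerant junta testing. In \emph{SOSA}, 2026. arXiv:2508.17306.

\bibitem[CLL24]{CLL24} Z. Chen, L. Li and J. Luo. Tolerant quantum junta testing. arXiv:2411.02244, 2024.

\bibitem[CNY23]{CNY23} T. Chen, S. Nadimpalli and H. Yuen. Testing and learning quantum juntas nearly optimally. In \emph{SODA}, 2023.

\bibitem[CP23]{CP23} X. Chen and S. Patel. New lower bounds for adaptive tolerant junta testing. In \emph{FOCS}, 2023.

\bibitem[CPS26]{CPS26} X. Chen, S. Patel and R. A. Servedio. A mysterious connection between tolerant junta testing and agnostically learning conjunctions. arXiv:2504.16065.

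\bibitem[DIIM04]{DIIM04} M. Datar, N. Immorlica, P. Indyk and V. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. In \emph{SoCG}, 2004.

\bibitem[Ele06]{Ele06} G. Elek. The strong approximation conjecture holds for amenable groups. \emph{Journal of Functional Analysis}, 239, 2006.

\bibitem[ITW21]{ITW21} V. Iyer, A. Tal and M. Whitmeyer. Junta distance approximation with sub-exponential queries. In \emph{CCC}, 2021.

\bibitem[Kan14]{Kan14} D. M. Kane. The correct exponent for the Gotsman--Linial conjecture. \emph{Computational Complexity}, 23, 2014.

\bibitem[Kit95]{Kit95} A. Yu. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.

\bibitem[NP24]{NP24} S. Nadimpalli and S. Patel. Optimal non-adaptive tolerant junta testing via local estimators. In \emph{STOC}, 2024.

\bibitem[PRR06]{PRR06} M. Parnas, D. Ron and R. Rubinfeld. Tolerant property testing and distance approximation. \emph{Journal of Computer and System Sciences}, 72, 2006.

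\bibitem[TY26]{TY26} A. Tal and W. Yuan. Quantum advantage in tolerant junta testing. arXiv:2606.23194, 2026.

\bibitem[Wan11]{Wan11} G. Wang. Property testing of unitary operators. \emph{Physical Review A}, 84, 2011.

\bibitem[Zha19]{Zha19} M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. In \emph{CRYPTO}, 2019.

\end{thebibliography}

\appendix
\section{Proof of \texorpdfstring{\Cref{lem:inverse}}{the approximate inverse lemma}}\label{app}

We view left multiplication by $B$ as a matrix whose large entries connect nearby Pauli strings. We cut the set of strings into random cells and invert inside each cell. The cut affects few columns, and so it produces an error of small rank and bounded norm, whatever the value of $s$.

Let $\mathcal P$ be the set of Pauli strings. For $x,y\in\mathcal P$, let $d(x,y)$ be the number of qubits of $J$ on which they differ. This is the $J$-degree of $\sigma_x\sigma_y$. Let $\mathbf B$ be the matrix of left multiplication by $B$ in the Pauli basis. It is a Hermitian contraction. The modulus of $\mathbf B(x,y)$ is the modulus of the coefficient of $B$ at the string proportional to $\sigma_x\sigma_y$. So for every $y$,
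\begin{equation}\label{eq:col}
\sum_x|\mathbf B(x,y)|^2\le1,\qquad\sum_{x:\,d(x,y)>D}|\mathbf B(x,y)|^2\le2^{-p}.
\end{equation}
Put $\mathbf A=1-\ii\mathbf B/s$. For a matrix $Z$ indexed by $\mathcal P$, we write $\|Z\|_2^2=|\mathcal P|^{-1}\sum_{x,y}|Z(x,y)|^2$.

\paragraph{A random partition.}
Let $r=\sqrt\Delta/2$ and $w=\sqrt{2Dp}$. For $l\in[p]$ define
\[
\phi_l(x)=o_l+\sum_{i\in J}g_{l,i,x_i}.
\]
Here $o_l$ is uniform in $[0,r)$, each $g_{l,i,\alpha}$ is Gaussian with mean $0$ and variance $1/2$, and all these variables are independent. Then $\phi_l(x)-\phi_l(y)$ is a centered Gaussian with variance $d(x,y)$.

Two strings lie in the same \emph{cell} if $\lfloor\phi_l(x)/r\rfloor=\lfloor\phi_l(y)/r\rfloor$ for all $l$. A string $y$ is \emph{interior} if every $\phi_l(y)$ is at distance more than $w$ from $r\mathbb Z$. The partition has three properties.
\begin{enumerate}
\item[(a)] A fixed string fails to be interior with probability at most $2pw/r$.
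\item[(b)] If $d(x,y)>\Delta$, then $x$ and $y$ share a cell with probability at most
\[
\big(2r/\sqrt{2\pi\Delta}\big)^p\le2^{-p}.
\]
\item[(c)] If $d(x,y)\le D$, then the probability that $y$ is interior and $x$ lies in another cell is at most $2pe^{-w^2/2D}=2pe^{-p}\le3\cdot2^{-p}$. Indeed, this event forces $|\phi_l(x)-\phi_l(y)|>w$ for some $l$.
\end{enumerate}

\paragraph{Inverting inside the cells.}
Obtain $\mathbf B'$ from $\mathbf B$ by deleting the entries between different cells. It is Hermitian, so $\mathbf A'=1-\ii\mathbf B'/s$ is invertible and $\|\mathbf A'^{-1}\|\le1$. Let $\Pi$ be the coordinate projection onto the interior strings. By \eqref{eq:col} and (c),
\begin{equation}\label{eq:cut}
\E\,\|(\mathbf A-\mathbf A')\Pi\|_2^2\le4\cdot2^{-p}/s^2 .
\end{equation}

Let $\Pi'$ be the orthogonal projection onto the range of $\mathbf A'\Pi$, and put $Z=\mathbf A'^{-1}\Pi'$. Both $\mathbf A'$ and $\Pi$ are block diagonal with respect to the cells, so $\Pi'$ and $Z$ are too. Moreover $\|Z\|\le1$ and $\Pi Z=Z$. Hence
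\[
\mathbf AZ-1=(\mathbf A-\mathbf A')\Pi Z-(1-\Pi').
\]
The projections $\Pi'$ and $\Pi$ have the same rank. So (a) gives $\E\|1-\Pi'\|_2^2\le2pw/r$. Together with \eqref{eq:cut}, this gives
\[
\E\,\|\mathbf AZ-1\|_2^2\le\frac{4pw}r+\frac{8\cdot2^{-p}}{s^2}.
\]

\paragraph{Averaging and truncating.}
By convexity, $\overline Z=\E Z$ satisfies the same bound. The entry $Z(x,y)$ vanishes unless $x$ and $y$ share a cell. By (b) and Cauchy--Schwarz,
\[
|\overline Z(x,y)|^2\le2^{-p}\,\E|Z(x,y)|^2\qquad\text{whenever }d(x,y)>\Delta .
\]
Obtain $Z_0$ from $\overline Z$ by deleting these entries. Then $\|\overline Z-Z_0\|_2^2\le2^{-p}$. Since $\|\mathbf A\|^2\le2/s^2$,
\[
\|\mathbf AZ_0-1\|_2^2\le\frac{8pw}r+\frac{20\cdot2^{-p}}{s^2}\le23\,p^{3/2}\sqrt{D/\Delta}+\frac{20\cdot2^{-p}}{s^2}.
\]

The left side is an average over columns, so some column $y$ satisfies the same bound. That is, $u'=\sum_xZ_0(x,y)\sigma_x$ makes $\|(I-\ii B/s)u'-\sigma_y\|_2^2$ at most the right side. Right multiplication by $\sigma_y$ preserves the $2$-norm, and $u=u'\sigma_y$ has $J$-degree at most $\Delta$. This $u$ proves the lemma. \qed

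\end{document}
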